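\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\H{{\cal H}}
\def\I{{\cal I}}
\def\J{{\cal J}}
\def\P{{\cal P}}
\def\S{{\cal S}}
\def\ve{\varepsilon}
\def\dist{\mathop{\rm dist}}
\def\supp{\mathop{\rm supp}}
\def\endproof{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Dimension Bounds and Fractal Limits\\ for Optimal Tree Crowns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies measures on $\R^d$, $d\ge2$, which maximize the captured sunlight minus a ramified irrigation cost with exponent $1-\frac1{d-1}<\alpha<1$. For any distribution of light, every maximizer with finite mass and bounded support is concentrated on a set of dimension at most $D=d/(2-\alpha)<d$. If the light intensity is bounded below along all lines, the exponent $D$ is attained at every scale where the crown is optically thin. For uniform light in the whole space, as the optical depth tends to zero, the rescaled crowns subconverge to a measure comparable with $D$-dimensional Hausdorff measure on a compact set. This limit solves a crowding model with a Riesz kernel. For the kernel $|x-y|^{-s}$, optimal trees are shown to have dimension exactly $(1+s)/(2-\alpha)$, whenever this number lies strictly between $\max\{1,s\}$ and $d$. The exact dimension of a crown at a fixed optical depth is left open.
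\end{abstract}

\section{Introduction}
This paper addresses a basic question about the optimal shape of a tree: how much of the surrounding space should its leaves fill?

The cost of a branching network was modeled by Gilbert \cite{G} for finitely many terminals, and in \cite{MMS,X} for general measures. The theory is presented in \cite{BCM}. Bressan and Sun \cite{BSun} described the foliage of a tree by a measure $\mu$, and proposed to maximize
\begin{equation}\label{sun}
\S^\eta(\mu)-c\,\I^\alpha(\mu).
\end{equation}
Here $\S^\eta$ is the sunlight captured when the directions of the rays have distribution $\eta$, while $\I^\alpha$ is the cost of irrigating $\mu$ from the origin. Existence results are given in \cite{BSun,BPS}. Much less is known about the structure of the maximizers. Parallel light in the plane is studied in \cite{BG}. For the companion model of roots, it is proved in \cite{BGS} that in the plane the optimal measure has nowhere dense support.

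Recently, Bressan, Vecchiato and Zikatanov \cite{BVZ} replaced the sunlight by a simpler payoff with a crowding penalty. This leads to minimizing
\begin{equation}\label{opt}
\J(\mu)~=~\I^\alpha(\mu)+c_1\iint K(x,y)\,d\mu(x)\,d\mu(y)-c_2\,\mu(\R^d).
\end{equation}
They proved existence for a class of bounded kernels when $\alpha>1-\frac1d$, and used a mollified irrigation cost to compute local minimizers with a prescribed number of branches. Their work suggests two questions. What is the fine structure of an optimal tree? For which kernel does (\ref{opt}) describe the sunlight problem?

We show that the sunlight problem, for $1-\frac1{d-1}<\alpha<1$, is governed by the exponent
$$D~=~\frac d{2-\alpha}~\in~]d-1,\,d[\,.$$
Consider a maximizer of (\ref{sun}) with bounded support and finite mass $M$, possibly under an upper bound on the mass. Its natural radius is $R=(M^{2-\alpha}/c)^{1/d}$, and its mean optical depth is of order $\kappa=MR^{1-d}$.
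\begin{itemize}
\item For every $\eta$, the measure $\mu$ is concentrated on a set of dimension at most $D$. In particular, an optimal foliage never has a volume density (Theorem~\ref{t:upper}).
\item If the light intensity is bounded below along all lines, then for $\kappa^{1/(d-1)}R\le r\le R$ a ball of radius $r$ around a typical leaf has mass comparable to $M(r/R)^D$ (Corollary~\ref{c:thin}).
\item For uniform light in the whole space, as $\kappa\to0$ the rescaled crowns subconverge to a minimizer of (\ref{opt}) with $K(x,y)=|x-y|^{1-d}$ (Theorem~\ref{t:limit}).
\item Let $K(x,y)=|x-y|^{-s}$, with $\max\{1,s\}<\frac{1+s}{2-\alpha}<d$. Then every minimizer of (\ref{opt}) is comparable with the Hausdorff measure of dimension $\frac{1+s}{2-\alpha}$ on the closure of its network (Theorem~\ref{t:riesz}). For $s=d-1$ this dimension is $D$.
\end{itemize}
At a fixed value of $\kappa$ we do not determine the exact dimension. It lies between $d-1$ and $D$, and we prove that it equals $D$ only under an additional bound on the optical depth of thin tubes.

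To our knowledge, the only upper bound previously available under diffuse light was $\min\{d,\frac1{1-\alpha}\}$, which holds for every irrigable measure \cite{DS} and is strictly larger than $D$. Fractal exponents also occur in two related problems. In \cite{PSX} an upper bound is proved for the boundary dimension of the set of given volume which is cheapest to irrigate. In a branched model of type-I superconductors, bounds on the dimension of the boundary flux are obtained in \cite{DGR,CGK}, and the exponent $8/5$ conjectured by Conti, Otto and Serfaty is established for a half-space model in \cite{SC}. That proof, like ours in Section~\ref{s:5}, combines an upper bound on the mass of balls with a bound on the displacement of particles. The transport cost there is different, and the penalty is quadratic. The functional $\S^\eta$, by contrast, saturates on opaque lines of sight.

In \cite{BVZ} the cost is mollified. Here we mollify the optimal measure itself, and realize the mollification by a random family of small fractal clusters. The sampling step is a form of Maurey's empirical method \cite{P}. It lowers the cost of the thin branches, while the mollification increases the captured light. The landscape function and its first variation formula are due to Santambrogio \cite{S}. The link between its H\"older continuity and the size of branches appears in \cite{S,BS,PSX}.

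Section~\ref{s:2} reviews the two functionals. Section~\ref{s:3} constructs the random competitor, from which the dimension bounds are derived in Section~\ref{s:4}. Section~\ref{s:5} treats Riesz kernels, and Section~\ref{s:6} the optically thin limit. Section~\ref{s:7} applies the method to one of the bounded kernels proposed in \cite{BVZ}, and discusses what remains open.

\section{Review of the irrigation and sunlight functionals}\label{s:2}
Throughout, $d\ge2$ and $0<\alpha<1$. A {\it measure} on $\R^d$ is finite, positive, Borel and compactly supported. Its mass is $|\mu|$. Balls $B(x,r)$ are closed, $\H^t$ is the Hausdorff measure, and
$$\widehat\mu(\xi)\doteq\int e^{-ix\cdot\xi}\,d\mu(x),\qquad\quad \P_s(\mu)\doteq\iint|x-y|^{-s}\,d\mu(x)\,d\mu(y).$$
We fix a smooth radial probability density $\zeta$ supported in $B(0,\frac12)$, and set $\zeta_r(x)=r^{-d}\zeta(x/r)$.

\begin{definition} {\bf (irrigation cost).}
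Let $M=|\mu|$ and $\Theta=[0,M]$. A plan for $\mu$ is a measurable family of paths $\chi(\theta,\cdot):[0,T(\theta)]\to\R^d$, $\theta\in\Theta$, starting at the origin and parameterized by arc length, whose endpoint map $e(\theta)=\chi(\theta,T(\theta))$ satisfies $e_\#d\theta=\mu$. The {\bf flux} $q(x)=|x|_\chi$ is the measure of the set of particles $\theta$ whose path contains $x$. One defines
$$\I^\alpha(\mu)~\doteq~\inf_\chi\int_\Theta\int_0^{T(\theta)}q\bigl(\chi(\theta,t)\bigr)^{\alpha-1}\,dt\,d\theta .$$
If the paths start at $x$ instead of the origin, we write $\I^\alpha_x(\mu)$.
\end{definition}

We use the following facts from \cite[Chapters 3, 4 and 7]{BCM}. The cost $\I^\alpha$ is weakly lower semicontinuous on measures supported in a fixed ball. If $\I^\alpha(\mu)<\infty$, an optimal plan exists. After discarding a null set of particles, such a plan has these properties.
\begin{itemize}
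\item Each path is injective and ends in $\supp\mu$.
\item The network $\Gamma\doteq\{q>0\}$ is countably 1-rectifiable and contains each path, except possibly its endpoint.
\item Two paths through the same point of $\Gamma$ coincide up to that point.
\end{itemize}
Hence $q$ is nonincreasing along paths, and for $0<m\le M$ the set
$$\Gamma_m~\doteq~\{q\ge m\}$$
is connected and contains the origin. It is closed, because $q$ is upper semicontinuous by Fatou's lemma. Taking a maximal $r$-separated subset, one sees that
\begin{equation}\label{cover}
\Gamma_m\ \hbox{ is covered by at most }\ 1+2\H^1(\Gamma_m)/r\ \hbox{ balls of radius } r.
\end{equation}
The {\it landscape function} is
$$Z(\theta,t)\doteq\int_0^tq\bigl(\chi(\theta,\tau)\bigr)^{\alpha-1}d\tau,\qquad\quad Z(\theta)\doteq Z(\theta,T(\theta))~\ge~M^{\alpha-1}|e(\theta)|.$$

Given a finite measure $\omega$ on the remaining particles, let $q_\omega(x)$ be the $\omega$-measure of those passing through $x$. For Borel $f\ge0$, Fubini's theorem gives
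\begin{equation}\label{fub}
\int_\Theta\int_0^{T(\theta)}f\bigl(\chi(\theta,t)\bigr)\,dt\,d\omega(\theta)~=~\int_\Gamma f\,q_\omega\,d\H^1.
\end{equation}
Using the old paths with the new weights $\omega$, we obtain
\begin{equation}\label{rew}
\I^\alpha(e_\#\omega)~\le~\int_\Gamma q_\omega^\alpha\,d\H^1,\qquad\quad \I^\alpha(\mu)~=~\int_\Gamma q^\alpha\,d\H^1.
\end{equation}
In particular, $\I^\alpha$ is monotone. The same computation applies if one adds a particle which stops at an intermediate time $t$. By the concavity of $q\mapsto q^\alpha$, for bounded $g\ge-1$ and for $m\ge0$ it follows that
\begin{align}
\I^\alpha\bigl(e_\#[(1+g)\,d\theta]\bigr)~&\le~\I^\alpha(\mu)+\alpha\int_\Theta gZ\,d\theta,\label{var1}\\
\I^\alpha\bigl(\mu+m\,\delta_{\chi(\theta,t)}\bigr)~&\le~\I^\alpha(\mu)+\alpha\,m\,Z(\theta,t).\label{var2}
\end{align}
Superposing plans, or concatenating paths, can only increase the flux. Therefore $\I^\alpha$ is subadditive, and for any measures $\sigma,\sigma_1,\ldots,\sigma_N$ one has
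\begin{equation}\label{graft}
\I^\alpha\Bigl(\sigma+\sum_i\sigma_i\Bigr)~\le~\I^\alpha\Bigl(\sigma+\sum_i|\sigma_i|\,\delta_{x_i}\Bigr)+\sum_i\I^\alpha_{x_i}(\sigma_i).
\end{equation}
If a measure is multiplied by $m$ and dilated by $r$, then $\I^\alpha$ is multiplied by $m^\alpha r$, and $\P_s$ by $m^2r^{-s}$.

\begin{lemma}\label{l:nu}
Let $0<s<d$ and $s(1-\alpha)<1$. There exist $t>s$ and a probability measure $\nu$ on $B(0,1)$ such that $\I^\alpha(\nu)<\infty$ and $\nu(B(x,r))\le Cr^t$ for all $x,r$. In particular, $\P_s(\nu)<\infty$.
\end{lemma}
{\bf Proof.} Choose $s<t<\min\{d,\frac1{1-\alpha}\}$ and set $\lambda=2^{-d/t}<\frac12$. Starting from a cube in $B(0,1)$, repeatedly replace each cube by its $2^d$ corner cubes with ratio $\lambda$. Let $\nu$ give mass $2^{-dk}=\lambda^{tk}$ to each cube of generation $k$. This yields the bound on balls. Joining the center of every cube to the centers of its children, we get $\I^\alpha(\nu)\le C\sum_k\lambda^{k(1-t(1-\alpha))}<\infty$.
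\endproof

\begin{definition} {\bf (sunlight functional \cite{BSun}).}
For $n\in S^{d-1}$, let $\Phi^n_\mu$ be the density of the absolutely continuous part of the orthogonal projection of $\mu$ on $n^\perp$. Set $F(t)=1-e^{-t}$. Given a probability measure $\eta$ on $S^{d-1}$, define
$$\S^n(\mu)\doteq\int_{n^\perp}F\bigl(\Phi^n_\mu(y)\bigr)\,dy,\qquad\quad\S^\eta(\mu)\doteq\int\S^n(\mu)\,d\eta(n).$$
\end{definition}
Since $0\le F'\le1$, one has $\S^\eta(\mu)\le|\mu|$, and removing a mass $\ve$ decreases $\S^\eta$ by at most $\ve$. Since $F$ is increasing and concave, Jensen's inequality gives
\begin{equation}\label{jen}
\S^n(\mu*\psi)~\ge~\S^n(\mu)\qquad\hbox{for every probability measure }\psi.
\end{equation}
Write $dn$ for the uniform probability on $S^{d-1}$. We recall the projection formula \cite[Chapters 3--5]{M2}. If $\P_{d-1}(\mu)<\infty$, then almost every projection of $\mu$ is absolutely continuous, and
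\begin{equation}\label{slice}
\iint_{n^\perp}(\Phi^n_\mu)^2\,dy\,dn~=~a_d\,\P_{d-1}(\mu)~=~b_d\int_{\R^d}|\widehat\mu(\xi)|^2\,\frac{d\xi}{|\xi|}\,,
\end{equation}
for some dimensional constants $a_d,b_d>0$.

\begin{definition} {\bf (optimal crown).}
Let $1-\frac1{d-1}<\alpha<1$ and $c>0$. Let $\Omega$ be either $\R^d$ or the half space $\{x_d\ge0\}$. A nonzero measure $\mu$ on $\Omega$ is an {\bf optimal crown} if it maximizes (\ref{sun}) among all measures on $\Omega$ whose mass is at most $|\mu|$.
\end{definition}
This includes all nonzero maximizers with finite mass and bounded support, with or without an upper bound on the mass. Their existence is recalled in Remark~\ref{r:ex}.

\section{A randomized mollification}\label{s:3}
In this section and the next, $\mu$ is an optimal crown with mass $M$, and $\chi$ is an optimal plan for $\mu$. Unless stated otherwise, constants $C$ depend only on $d$ and $\alpha$. We set
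$$D\doteq\frac d{2-\alpha}\,,\qquad R\doteq\Bigl(\frac{M^{2-\alpha}}c\Bigr)^{1/d},\qquad\kappa\doteq MR^{1-d},\qquad m_r\doteq M\Bigl(\frac rR\Bigr)^D.$$
For a cluster of radius $r$, the mass $m_r$ balances the irrigation cost against self-shading:
\begin{equation}\label{bal}
c\,m_r^{\alpha-1}r~=~m_r\,r^{1-d},\qquad\hbox{in particular}\quad c\,M^{\alpha-1}R~=~\kappa.
\end{equation}

\begin{proposition}\label{p:key}
One has
\begin{equation}\label{tot}
M-\S^\eta(\mu)+c\,\I^\alpha(\mu)~\le~C\kappa M.
\end{equation}
Moreover, for every $0<r\le R$ and every probability measure $\psi$ on $B(0,r)$,
\begin{align}
\int_{\{0<q\le m_r\}}q^\alpha\,d\H^1~&\le~CM\,m_r^{\alpha-1}r,\label{tail}\\
\S^\eta(\mu*\psi)-\S^\eta(\mu)~&\le~CM\,m_r\,r^{1-d}.\label{gain}
\end{align}
\end{proposition}
{\bf Proof.} {\bf 1.} Take $\nu$ from Lemma~\ref{l:nu}, with $s=d-1$. For a uniformly distributed rotation $O$, let $\nu_r^O$ be the image of $\nu$ under $y\mapsto rOy+2r{\bf e}_d$. This is a probability measure on $\{x_d\ge r\}$, and $\I^\alpha(\nu_r^O)\le Cr$. Fix a direction $n$. Since $O^{-1}n$ is uniformly distributed, by (\ref{slice}) the projection of $\nu_r^O$ on $n^\perp$ almost surely has a density $\phi$, and
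\begin{equation}\label{l2}
\E\int_{n^\perp}\phi^2\,dy~\le~Cr^{1-d}.
\end{equation}
Using $F(t)\ge t-t^2/2$ and (\ref{bal}), we find
\begin{equation}\label{one}
\E\bigl[\S^\eta(M\nu^O_R)-c\,\I^\alpha(M\nu_R^O)\bigr]~\ge~M-C\kappa M.
\end{equation}
The optimality of $\mu$ yields (\ref{tot}). In particular, $\I^\alpha(\mu)\le CM^\alpha R$.

\medskip
{\bf 2.} Let $N=\lceil M/m_r\rceil$ and $m=M/N$, so that $m_r/2\le m\le m_r$. For $i=1,\ldots,N$, choose a uniformly distributed particle $\theta_i\in\Theta$, a vector $Y_i$ with law $\psi$, and a uniformly distributed rotation $O_i$, all independent. Let $\sigma_i$ be the translate of $m\nu_r^{O_i}$ by the vector $e(\theta_i)+Y_i$, and define
$$\widetilde\mu~\doteq~\sigma_1+\cdots+\sigma_N.$$
This measure is supported in $\Omega$ and has mass $M$. Its mean is $\E\widetilde\mu=\mu*\psi*\E\nu_r^O$.

\medskip
{\bf 3.} To estimate its cost, set $\omega=m\sum_i\delta_{\theta_i}$. For each $x\in\Gamma$, the random flux $q_\omega(x)$ has mean $q(x)$, hence $\E\,q_\omega^\alpha\le q^\alpha$. It is also an integer multiple of $m$, hence $q_\omega^\alpha\le m^{\alpha-1}q_\omega$. Irrigating $\sigma_i$ from $e(\theta_i)$ costs at most $Cm^\alpha r$. By (\ref{rew}) and (\ref{graft}),
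\begin{equation}\label{EI}
\E\,\I^\alpha(\widetilde\mu)~\le~\int_\Gamma\min\{q^\alpha,\,m^{\alpha-1}q\}\,d\H^1+CMm^{\alpha-1}r.
\end{equation}

{\bf 4.} For a fixed $n$, the density $\widetilde\Phi$ of the projection of $\widetilde\mu$ is a sum of $N$ independent terms. By (\ref{l2}), its variance satisfies $\int{\rm Var}\,\widetilde\Phi(y)\,dy\le CNm^2r^{1-d}$. Since $F''\ge-1$ on $\R_+$, we have
$$\E\,F(\widetilde\Phi)~\ge~F(\E\widetilde\Phi)-\tfrac12{\rm Var}\,\widetilde\Phi.$$
Integrating in $y$ and $n$, and using (\ref{jen}), we obtain
\begin{equation}\label{ES}
\E\,\S^\eta(\widetilde\mu)~\ge~\S^\eta(\E\widetilde\mu)-CMm\,r^{1-d}~\ge~\S^\eta(\mu*\psi)-CMm\,r^{1-d}.
\end{equation}

{\bf 5.} No realization of $\widetilde\mu$ does better than $\mu$. Therefore (\ref{EI}), (\ref{ES}) and (\ref{bal}) imply
$$c\int_\Gamma\bigl(q^\alpha-m^{\alpha-1}q\bigr)_+\,d\H^1+\bigl[\S^\eta(\mu*\psi)-\S^\eta(\mu)\bigr]~\le~CM\,m_r\,r^{1-d}.$$
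Both terms on the left are nonnegative. This proves (\ref{gain}).

Where $q\le m_r/4$, the integrand is at least $(1-2^{\alpha-1})q^\alpha$. This gives (\ref{tail}) with the integral restricted to $\{0<q\le m_r/4\}$. If $4^{1/D}r\le R$, we apply this last estimate with $4^{1/D}r$ in place of $r$ and obtain (\ref{tail}). Otherwise (\ref{tail}) follows from $\I^\alpha(\mu)\le CM^\alpha R$.
\endproof

\begin{remark}\label{r:ex} {\rm For every $M_0>0$, the functional (\ref{sun}) has a maximizer among measures on $\Omega$ with mass at most $M_0$; compare \cite{BSun}. Indeed, $\S^n(\mu)=\inf_{r>0}\S^n(\mu*\zeta_r)$ is upper semicontinuous, so a maximizer exists among such measures supported in $B(0,L)$. Removing the mass from a set $A$ loses at most $\mu(A)$ in sunlight. By (\ref{var1}), it saves at least $c\alpha M_0^{\alpha-1}\int_A|x|\,d\mu$. The support is thus contained in a ball independent of $L$.

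The bound (\ref{one}) holds for any mass $M$, with the corresponding $R$ and $\kappa$. Taking $M$ small shows that the maximum is positive, because $D>d-1$. Taking $M=M_0$ shows that, as $c\to0$, the mass of the maximizer tends to $M_0$. In this limit $R\to\infty$ and $\kappa\to0$.}
\end{remark}

\section{The dimension of an optimal crown}\label{s:4}
The estimate (\ref{tail}) limits the total length of the thin branches, and hence the number of places that the tree can reach. No assumption on the light is needed here.

\begin{theorem}\label{t:upper}
Every optimal crown has the following properties.
\begin{itemize}
\item[(i)] It is supported in $B(0,CR)$.
\item[(ii)] For all $0<r\le R$ and $0<\delta<1$,
\begin{equation}\label{len}
\H^1(\Gamma_{m_r})~\le~Cr\Bigl(\frac Rr\Bigr)^D,\qquad\quad\int\dist(x,\Gamma_{m_r})\,d\mu(x)~\le~CMr,
\end{equation}
\begin{equation}\label{low}
\mu\bigl\{x\,;\ \mu(B(x,r))\le\delta\,m_r\bigr\}~\le~C\delta^{1/D}M.
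\end{equation}
\item[(iii)] For $\mu$-a.e.~$x$ one has
$$\limsup_{r\to0}\frac{\log\mu(B(x,r))}{\log r}~\le~D.$$
Hence $\mu$ is concentrated on a set of Hausdorff dimension at most $D$, and is singular with respect to Lebesgue measure.
\item[(iv)] If $A\subset\R^d\setminus\{0\}$ is a Borel set with $\H^{d-1}(A)=0$, then $\mu(A)=0$.
\end{itemize}
\end{theorem}
{\bf Proof.} {\bf 1.} Let $A=\{|x|>LR\}$ and assume that $\ve\doteq\mu(A)>0$. For small $t>0$, the measure $\mu_t=(1+t\ve/M)\mu-t\mu|_A$ has mass $M$. The inequality $ue^{-u}\ge2F(u)-u$, valid for $u\ge0$, gives
$$\frac d{d\tau}\S^\eta\bigl((1+\tau)\mu\bigr)\Big|_{\tau=0}~\ge~2\S^\eta(\mu)-M.$$
By (\ref{tot}), it follows that $\S^\eta(\mu_t)\ge\S^\eta(\mu)-Ct\ve\kappa+o(t)$. On the other hand, (\ref{var1}), (\ref{bal}) and (\ref{tot}) yield
$$c\,\I^\alpha(\mu_t)~\le~c\,\I^\alpha(\mu)+\alpha t\ve\kappa\,(C-L).$$
Optimality forces an upper bound on $L$, proving (i).

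\medskip
{\bf 2.} By (\ref{tail}), the set $\{m/2\le q\le m\}$ has length at most $CR(m/M)^{1/D-1}$, for every $0<m\le M$. Since $D>1$, a sum over dyadic values of $m$ gives the first bound in (\ref{len}).

The distance of $e(\theta)$ from $\Gamma_{m_r}$ is at most the time that the particle spends outside this set. By (\ref{fub}) and (\ref{tail}),
$$\int\dist(x,\Gamma_{m_r})\,d\mu~\le~\int_{\{0<q<m_r\}}q\,d\H^1~\le~m_r^{1-\alpha}\int_{\{0<q<m_r\}}q^\alpha\,d\H^1~\le~CMr.$$

{\bf 3.} Apply (\ref{len}) at the scale $\rho=\delta^{1/D}r$, for which $m_\rho=\delta m_r$. The points at distance larger than $r/4$ from $\Gamma_{m_\rho}$ have total mass at most $C\delta^{1/D}M$. By (\ref{cover}), all other points are covered by at most $C\delta^{1/D-1}M/m_r$ balls of radius $r/2$. If one of these balls contains a point $x$ with $\mu(B(x,r))\le\delta m_r$, then its mass is at most $\delta m_r$. Adding the two contributions gives (\ref{low}).

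\medskip
{\bf 4.} Use (\ref{low}) with $r=2^{-k}R$ and $\delta=k^{-2D}$. By the Borel--Cantelli lemma, for $\mu$-a.e.~$x$ one has $\mu(B(x,2^{-k}R))>k^{-2D}2^{-kD}M$ for all large $k$. This gives the bound on the upper limit. The bound on the dimension then follows from the density theorem \cite[Theorem 6.9]{M1}: if $\limsup_{r\to0}r^{-t}\mu(B(x,r))\ge\lambda>0$ at all points of a Borel set $A$, then
\begin{equation}\label{dens}
\H^t(A)~\le~C(d,t)\,\mu(A)/\lambda.
\end{equation}

{\bf 5.} If $A$ is as in (iv), all its projections are null sets. Removing $\mu|_A$ thus leaves $\S^\eta$ unchanged. If $\mu(A)>0$, by (\ref{var1}) this strictly lowers the cost, against optimality.
\endproof

For an estimate in the opposite direction, we need light along all lines:
\begin{itemize}
\item[{\bf (A)}] {\it There exists $\eta_0>0$ such that $\eta(E)+\eta(-E)\ge\eta_0\int_Edn$ for every Borel set $E\subseteq S^{d-1}$.}
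\end{itemize}
This holds for a sky whose brightness is bounded below on the upper hemisphere, with any amount of direct light added. Call a {\it tube of radius $\rho$} the closed $\rho$-neighborhood of a line. The largest optical depth seen at resolution $r$ is measured by
$$\Lambda(r)~\doteq~\sup\bigl\{\rho^{1-d}\mu(V)\,;\ V\hbox{ is a tube of radius }\rho\ge r\bigr\}~\le~Mr^{1-d}.$$

\begin{theorem}\label{t:lower}
Let $\mu$ be an optimal crown, and let {\bf (A)} hold. Then, for all $0<r\le R$,
\begin{equation}\label{corr}
\int\mu(B(x,r))\,d\mu(x)~\le~Ce^{C\Lambda(r)}M\,m_r\,,
\end{equation}
where $C$ depends only on $d,\alpha,\eta_0$.
\end{theorem}
{\bf Proof.} {\bf 1.} Let $r\le\rho\le R$. Set $\mu_1=\mu*\zeta_\rho$ and $\mu_2=\mu_1*\zeta_\rho$. Their projections have densities $\Phi^n_1,\Phi^n_2\le C\Lambda(r)$. With $a=\frac12e^{-C\Lambda(r)}$, the function $F(t)+at^2$ is concave on $[0,C\Lambda(r)]$. Since $\Phi_2^n$ is an average of translates of $\Phi_1^n$, Jensen's inequality yields
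$$\S^n(\mu_2)-\S^n(\mu_1)~\ge~a\int_{n^\perp}\bigl[(\Phi^n_1)^2-(\Phi_2^n)^2\bigr]\,dy~\ge~0.$$
These quantities are even in $n$. We integrate with respect to $\eta$, and use {\bf (A)} and (\ref{slice}) on the right. On the left we use $\S^\eta(\mu_1)\ge\S^\eta(\mu)$, together with (\ref{gain}) for $\psi=\zeta_\rho*\zeta_\rho$. The result is
$$\int|\widehat\mu(\xi)|^2\,\widehat\zeta(\rho\xi)^2\bigl(1-\widehat\zeta(\rho\xi)^2\bigr)\frac{d\xi}{|\xi|}~\le~\frac Ca\,M\,m_\rho\,\rho^{1-d}.$$
For $0<|\xi|\le1$ one has $\cos\frac12\le\widehat\zeta(\xi)<1$. Therefore
\begin{equation}\label{ann}
\int_{\frac1{2\rho}\le|\xi|\le\frac1\rho}|\widehat\mu|^2\,d\xi~\le~\frac Ca\,M\,m_\rho\,\rho^{-d}.
\end{equation}

{\bf 2.} Sum (\ref{ann}) over $\rho=2^jr\le R$, $j\ge0$. Because $D<d$, the bounds decrease geometrically. The remaining frequencies lie in the ball $|\xi|\le1/R$, and contribute at most $CM^2R^{-d}\le CMm_rr^{-d}$. Hence
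$$\int_{|\xi|\le1/r}|\widehat\mu|^2\,d\xi~\le~\frac Ca\,M\,m_r\,r^{-d}.$$
The conclusion follows, since $\zeta*\zeta$ is bounded and supported in $B(0,1)$, and
$$\int\mu(B(x,r))\,d\mu~\le~C\iint\widehat\zeta\Bigl(\frac{x-y}r\Bigr)^2d\mu(x)\,d\mu(y)~=~C\int(\zeta*\zeta)(\xi)\,\Bigl|\widehat\mu\Bigl(\frac\xi r\Bigr)\Bigr|^2d\xi.$$
\endproof

\begin{corollary}\label{c:thin}
In the setting of Theorem~\ref{t:lower} the following holds, with $C=C(d,\alpha,\eta_0)$.
\begin{itemize}
\item[(i)] Let $\kappa^{1/(d-1)}R\le r\le R$ and $0<\delta<1$. Outside a set of points $x$ with $\mu$-measure at most $C\delta^{1/D}M$,
$$\delta\,M\Bigl(\frac rR\Bigr)^D~\le~\mu(B(x,r))~\le~\frac M\delta\Bigl(\frac rR\Bigr)^D.$$
If in addition $r\le R/C$, then $\H^1(\Gamma_{m_r})\ge C^{-1}r(R/r)^D$.
\item[(ii)] If $\Lambda(r)=o(|\log r|)$ as $r\to0$, then $\log\mu(B(x,r))/\log r\to D$ for $\mu$-a.e.~$x$.
\end{itemize}
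\end{corollary}
{\bf Proof.} In case (i) one has $\Lambda(r)\le Mr^{1-d}\le1$. The bounds on $\mu(B(x,r))$ follow from (\ref{low}), (\ref{corr}) and Markov's inequality.

By (\ref{len}) and (\ref{cover}), at least half of the mass lies in $N\le1+2\H^1(\Gamma_{m_r})/r$ disjoint sets of diameter at most $C'r$, for some $C'\ge1$. If $C'r\le R$, the Cauchy--Schwarz inequality and (\ref{corr}) give
$$M^2/4~\le~N\int\mu(B(x,C'r))\,d\mu~\le~CNM^2(r/R)^D.$$
For $r/R$ small enough, this is the lower bound on the length.

In case (ii), fix $\ve>0$. By (\ref{corr}), for all small $r$ the set where $\mu(B(x,r))>r^{D-\ve}$ has measure at most $r^{\ve/2}$. Apply the Borel--Cantelli lemma along dyadic radii, and combine with Theorem~\ref{t:upper}(iii).
\endproof

By Remark~\ref{r:ex}, the range of scales in (i) becomes arbitrarily long as $c\to0$ under a fixed bound on the mass. Thus no exponent smaller than $D$ can be used in (\ref{low}), with a constant independent of $c$.

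\section{Optimal trees for a singular crowding kernel}\label{s:5}
Suppose that the light is uniform, and replace $F(t)$ by its Taylor polynomial $t-t^2/2$. By (\ref{slice}), the sunlight becomes $|\mu|-\frac{a_d}2\P_{d-1}(\mu)$. This motivates the study of (\ref{opt}) with a Riesz kernel:
\begin{itemize}
\item[{\bf (OPT$_s$)}] {\it Given $c_1,c_2>0$, minimize $\J(\mu)=\I^\alpha(\mu)+c_1\P_s(\mu)-c_2|\mu|$ among all measures on $\R^d$.}
\end{itemize}
We assume
\begin{equation}\label{hs}
0<s<d,\qquad s(1-\alpha)<1,
\end{equation}
and in this section we set
$$D\doteq\frac{1+s}{2-\alpha}\,,\qquad\quad\beta\doteq D-s~=~1-D(1-\alpha)~\in~]0,1[\,.$$
For $x\in\Gamma$, let $\ell(x)$ be the length of the longest branch beyond $x$. More precisely, this is the essential supremum of the distance still to be traveled by the particles passing through $x$.

\begin{theorem}\label{t:riesz}
Let (\ref{hs}) hold. Then {\bf (OPT$_s$)} has a solution. Every solution $\mu$ is nonzero and, together with any of its optimal plans, has the following properties. Here $C$ depends only on $d,\alpha,s,c_1,c_2$.
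\begin{itemize}
\item[(i)] If $D<d$, then $\mu(B(x,r))\le Cr^D$ for all $x,r$, and
\begin{equation}\label{hack}
C^{-1}\ell(x)^D~\le~q(x)~\le~C\,\ell(x)^D\qquad\hbox{for every }x\in\Gamma.
\end{equation}
\item[(ii)] If $1<D<d$, then for every Borel set $A$
\begin{equation}\label{haus}
C^{-1}\,\H^D(A\cap\overline\Gamma)~\le~\mu(A)~\le~C\,\H^D(A\cap\overline\Gamma).
\end{equation}
The compact sets $\supp\mu\subseteq\overline\Gamma$ both have Hausdorff and Minkowski dimension $D$. Moreover, $C^{-1}m^{1/D-1}\le\H^1(\Gamma_m)\le Cm^{1/D-1}$ for $0<m\le1/C$.
\item[(iii)] If $D<1$, then the network $\Gamma$ has finite length.
\item[(iv)] If $D>d$, then $\mu$ has a bounded density with respect to Lebesgue measure.
\end{itemize}
\end{theorem}
{\bf Proof.} {\bf 1.} Let $\mu$ minimize $\J$, possibly only among measures supported in a given ball. Define
$$U(x)~\doteq~2c_1\int|x-y|^{-s}\,d\mu(y).$$
Compare $\mu$ with $e_\#[(1+tg)\,d\theta]$, where $g$ is bounded. By (\ref{var1}),
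$$0~\le~t\int_\Theta g(\theta)\bigl[\alpha Z(\theta)+U(e(\theta))-c_2\bigr]\,d\theta+O(t^2).$$
Since $t$ can have either sign, after discarding a null set of particles we have
\begin{equation}\label{EL}
\alpha Z(\theta)+U(e(\theta))~=~c_2\qquad\hbox{for all }\theta.
\end{equation}

{\bf 2.} To prove existence, let $\J(\mu)\le0$, $M=|\mu|>0$ and $\rho=M^{1/D}$. If at least half of the mass lies outside $B(0,\rho)$, then $\I^\alpha(\mu)\ge M^\alpha\rho/2$. Otherwise $\P_s(\mu)\ge(M/2)^2(2\rho)^{-s}$. In both cases $M^{1+\beta/D}\le CM$, so that $M\le C$.

Let $\nu$ be as in Lemma~\ref{l:nu}. Multiplied by $m$ and dilated by $m^{1/D}$, it gives a measure with $\J\le Cm^{1+\beta/D}-c_2m$. This is negative for small $m$. Hence $\inf\J\le-1/C$, and every solution has mass at least $1/C$.

By lower semicontinuity, there is a minimizer among the measures supported in $B(0,L)$. By (\ref{EL}), its support lies in the ball of radius $c_2M^{1-\alpha}/\alpha\le C$. The minimum is thus independent of $L$, for $L$ large. This proves existence. From now on, $\mu$ is any solution.

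\medskip
{\bf 3.} We construct a random cluster whose mean is uniform on a ball. Take the sum of all translates of $\nu$ by the vectors of $Y+{\mathbb Z}^d$, with $Y$ uniformly distributed in $[0,1]^d$. Its mean is Lebesgue measure. Restrict this sum to $B(0,1)$ and divide by the volume of the ball. The resulting measure $\nu^Y$ involves a bounded number of translates, by vectors of length at most 2. Hence $\I^\alpha(\nu^Y)+\P_s(\nu^Y)\le C$.

Let $x=\chi(\theta,t)$, with $0\le t\le T(\theta)$, and let $\rho>0$, $m=\rho^D$. Call $\sigma$ the image of $m\nu^Y$ under $y\mapsto x+\rho y$. By (\ref{var2}) and (\ref{graft}),
$$0~\le~\J(\mu+\sigma)-\J(\mu)~\le~\bigl(\alpha Z(\theta,t)-c_2\bigr)|\sigma|+\int U\,d\sigma+Cm^\alpha\rho+Cm^2\rho^{-s}.$$
Take expectations and divide by $m$. Writing $\overline U(x,\rho)$ for the average of $U$ over $B(x,\rho)$, we obtain
\begin{equation}\label{avg}
c_2-\alpha Z(\theta,t)-\overline U(x,\rho)~\le~C\min\{\rho^\beta,1\}.
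\end{equation}
Here we also used that the left side never exceeds $c_2$.

\medskip
{\bf 4.} Let $P$ be the probability density proportional to $(1+|y|^2)^{s/2-d}$. We use the classical identity (see \cite{L})
\begin{equation}\label{lieb}
\int|z-y|^{-s}P(y)\,dy~=~(1+|z|^2)^{-s/2}.
\end{equation}
Up to a constant factor, this is the stereographic image of the fact that $\int_{S^d}|u-v|^{-s}dv$ does not depend on $u\in S^d$. The factor is one, as seen by taking $z=0$ and substituting $y\mapsto y/|y|^2$.

Being radially decreasing, $P$ is a mixture of the uniform probabilities on the balls $B(0,\rho)$. The mixing density $p(\rho)=-{\rm vol}(B(0,\rho))\,P'(\rho)$ satisfies $p(\rho)\le C\min\{1,\rho^{s-d-1}\}$. Assume $D\ne d$ and set $D_*=\min\{D,d\}$. Since $\beta<d-s$ exactly when $D<d$, for $0<r\le1$ one has
$$\int_0^\infty\min\{(r\rho)^\beta,1\}\,p(\rho)\,d\rho~\le~Cr^{D_*-s}.$$
On the other hand, by (\ref{lieb}),
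\begin{align*}
U(x)-\int_0^\infty\overline U(x,r\rho)\,p(\rho)\,d\rho~&=~2c_1\int\Bigl[|x-y|^{-s}-\bigl(r^2+|x-y|^2\bigr)^{-s/2}\Bigr]d\mu(y)\\
&\ge~C^{-1}r^{-s}\mu(B(x,r)).
\end{align*}
Averaging (\ref{avg}), at every point $x=\chi(\theta,t)$ we thus obtain
\begin{equation}\label{main}
\alpha Z(\theta,t)+U(x)-c_2~\ge~C^{-1}r^{-s}\mu(B(x,r))-Cr^{D_*-s}.
\end{equation}
When $t=T(\theta)$, the left side vanishes by (\ref{EL}). Hence $\mu(B(x,r))\le Cr^{D_*}$ for $\mu$-a.e.~$x$ and all $r\le1$. This extends to all $x$ by doubling the radius, and to all $r$ because $M\le C$. We have proved (iv) and the first claim in (i). Letting $r\to0$ in (\ref{main}), we also find
\begin{equation}\label{obs}
\alpha Z(\theta,t)+U(\chi(\theta,t))~\ge~c_2\qquad\hbox{for }0\le t\le T(\theta).
\end{equation}

{\bf 5.} From now on $D<d$. Let $h=|x-x'|$, and split the integral defining $U(x)-U(x')$ at $|y-x|=2h$. Since $\mu(B(\cdot,r))\le Cr^D$ with $s<D<s+1$, a sum over dyadic annuli gives
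$$|U(x)-U(x')|~\le~C\sum_{j\le2}(2^jh)^{D-s}+Ch\sum_{j\ge1}(2^jh)^{D-s-1}~\le~Ch^\beta.$$
Take $x=\chi(\theta,t)$ and $\tau=T(\theta)-t>0$. Using the monotonicity of the flux, then (\ref{EL}) and (\ref{obs}), we get
$$\alpha\,q(x)^{\alpha-1}\tau~\le~\alpha\bigl(Z(\theta)-Z(\theta,t)\bigr)~\le~U(x)-U(e(\theta))~\le~C\tau^\beta.$$
Since $1-\beta=D(1-\alpha)$, this means that
\begin{equation}\label{rest}
T(\theta)-t~\le~C\,q\bigl(\chi(\theta,t)\bigr)^{1/D}.
\end{equation}
This is the first inequality in (\ref{hack}). The second follows from $q(x)\le\mu\bigl(B(x,\ell(x))\bigr)$.

\medskip
{\bf 6.} By (\ref{rest}), each particle spends a time at most $Cm^{1/D}$ in the set $\{q\le m\}$. Therefore (\ref{fub}) gives
$$\H^1\{m/2<q\le m\}~\le~Cm^{1/D-1}.$$
If $D<1$, these bounds are summable over dyadic $m\le M$, proving (iii).

If $D>1$, they give $\H^1(\Gamma_m)\le Cm^{1/D-1}$. Let $m=r^D\le M$. By (\ref{rest}), the whole set $\overline\Gamma$ lies within distance $Cr$ of $\Gamma_m$. By (\ref{cover}), it is covered by
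$$N~\le~1+2\H^1(\Gamma_m)/r~\le~Cr^{-D}$$
balls of radius $Cr$. All endpoints lie in $\overline\Gamma$, so $\supp\mu\subseteq\overline\Gamma$. By (i), at least $C^{-1}r^{-D}$ balls of radius $Cr$ are needed to cover $\supp\mu$. This identifies the Minkowski dimensions, and yields the lower bound on $\H^1(\Gamma_m)$ for small $m$.

\medskip
{\bf 7.} It remains to prove (\ref{haus}), which also identifies the Hausdorff dimensions. Its second inequality follows from (i). For the first, note that $\H^D(\Gamma)=0$ because $D>1$. By (\ref{dens}), it suffices to show that
\begin{equation}\label{ud}
\limsup_{r\to0}~r^{-D}\mu(B(x,r))~\ge~1/C\qquad\hbox{for every }x\in\overline\Gamma\setminus\Gamma.
\end{equation}
Fix such a point, and let $0<m\le M$. Since $\Gamma_m$ is closed, $h\doteq\dist(x,\Gamma_m)>0$. Choose $x'\in\Gamma$ with $|x'-x|<h/4$. The path from the origin to $x'$ contains a point $y$ with $|y-x|=h/2$. Then $0<q(y)<m$ and $\ell(y)\ge h/4$.

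Almost all particles through $y$ end in the ball $B(x,r)$, where $r=3\ell(y)$. By (\ref{hack}),
$$\mu(B(x,r))~\ge~q(y)~\ge~C^{-1}r^D,\qquad\quad 0<r\le Cm^{1/D}.$$
Letting $m\to0$, we obtain (\ref{ud}).
\endproof

\section{The optically thin limit}\label{s:6}
We now justify the Taylor expansion made at the beginning of the previous section. Here $s=d-1$, so that the two definitions of $D$ agree.

\begin{theorem}\label{t:limit}
Let $1-\frac1{d-1}<\alpha<1$, let $\Omega=\R^d$, and let $\eta$ be uniform. Consider optimal crowns $\mu_k$, for possibly different values of $c$, whose parameters $M_k,R_k,\kappa_k$ satisfy $\kappa_k\to0$. Let $\bar\mu_k$ be the image of $\mu_k/M_k$ under $x\mapsto x/R_k$.

Then a subsequence of $\bar\mu_k$ converges weakly. Every limit $\bar\mu$ is a probability measure which solves {\bf (OPT$_{d-1}$)}, with $c_1=a_d/2$ and some $c_2=c_2(d,\alpha)$. In particular, $\bar\mu$ satisfies (\ref{hack}) and (\ref{haus}) with $D=d/(2-\alpha)$.
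\end{theorem}
{\bf Proof.} {\bf 1.} By Theorem~\ref{t:upper}(i), the measures $\bar\mu_k$ are supported in a fixed ball. We can thus assume $\bar\mu_k\rightharpoonup\bar\mu$, with $|\bar\mu|=1$. By a change of variables and (\ref{bal}), each $\bar\mu_k$ minimizes $\I^\alpha+Q_{\kappa_k}$ among probability measures, where
$$Q_\kappa(\sigma)~\doteq~\kappa^{-2}\bigl(\kappa-\S^\eta(\kappa\sigma)\bigr).$$
Recall that $e^{-t}t^2/2\le t-F(t)\le t^2/2$ for $t\ge0$. The projections of $\sigma*\zeta_\rho$ have densities at most $C\rho^{1-d}$. Hence (\ref{jen}) and (\ref{slice}) imply
$$e^{-C\kappa\rho^{1-d}}\,c_1\P_{d-1}(\sigma*\zeta_\rho)~\le~Q_\kappa(\sigma*\zeta_\rho)~\le~Q_\kappa(\sigma)~\le~c_1\P_{d-1}(\sigma).$$
By lower semicontinuity, for every probability measure $\sigma$ and every $\rho>0$ we obtain
$$\I^\alpha(\bar\mu)+c_1\P_{d-1}(\bar\mu*\zeta_\rho)~\le~\I^\alpha(\sigma)+c_1\P_{d-1}(\sigma).$$
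Letting $\rho\to0$, we see that $\bar\mu$ minimizes $\I^\alpha+c_1\P_{d-1}$ among probability measures. The minimum $E_1$ is positive, and it is finite by Lemma~\ref{l:nu}.

\medskip
{\bf 2.} If a measure is multiplied by $t$ and dilated by $t^{1/D}$, both $\I^\alpha$ and $\P_{d-1}$ are multiplied by $t^{1+\beta/D}$. The minimum of $\J$ among measures with mass $t$ is therefore $E_1t^{1+\beta/D}-c_2t$. For $c_2=(1+\beta/D)E_1$, this convex function attains its minimum at $t=1$. Hence $\bar\mu$ solves {\bf (OPT$_{d-1}$)}. Since $1\le d-1<D<d$, parts (i) and (ii) of Theorem~\ref{t:riesz} apply.
\endproof

\section{A bounded kernel, and remaining questions}\label{s:7}
One of the kernels proposed in \cite{BVZ} is $K(x,y)=(1+|x-y|)^{-s}$. For this kernel, large optimal trees exhibit the same exponent as in Section~\ref{s:5}, at all scales above the core of the kernel.

\begin{theorem}\label{t:bdd}
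Let (\ref{hs}) hold, with $1<D=\frac{1+s}{2-\alpha}<d$. Let $\mu\ne0$ minimize (\ref{opt}) for the above kernel. Set
$$M=|\mu|,\qquad R=(c_1M^{2-\alpha})^{1/(1+s)},\qquad m_r=M(r/R)^D.$$
Then (\ref{len}) and (\ref{low}) hold for $0<r\le R$, and
$$\int\mu(B(x,r))\,d\mu(x)~\le~CM\,m_r\qquad\hbox{for }1\le r\le R,$$
with constants depending only on $d,\alpha,s$. For fixed $c_1$, one has $R\to\infty$ as $c_2\to\infty$.
\end{theorem}
{\bf Proof.} {\bf 1.} Call $\P$ the double integral in (\ref{opt}), so that $\P\le\P_s$. The function $(1+|x|)^{-s}$ is a positive multiple of $\int_0^\infty u^{s-1}e^{-u}e^{-u|x|}du$. Hence $\P(\sigma)=\int k\,|\widehat\sigma|^2d\xi$, where $k(\xi)$ is a positive multiple of
$$\int_0^\infty u^se^{-u}\bigl(u^2+|\xi|^2\bigr)^{-(d+1)/2}\,du.$$
Thus $k>0$, and $k(\xi)\ge C^{-1}|\xi|^{s-d}$ for $|\xi|\le1$. In particular, convolution with a probability measure does not increase $\P$.

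\medskip
{\bf 2.} Use the competitors in the proof of Proposition~\ref{p:key}, with $\nu$ chosen for the present value of $s$. They all have mass $M$. The balance (\ref{bal}) becomes $m_r^{\alpha-1}r=c_1m_rr^{-s}$, and comparison with $M\nu_R^O$ gives $\I^\alpha(\mu)\le CM^\alpha R$. The bound (\ref{EI}) is unchanged. By the independence of the $\sigma_i$, (\ref{ES}) is replaced by
$$\E\,\P(\widetilde\mu)~\le~\P(\E\widetilde\mu)+CNm^2r^{-s}~\le~\P(\mu*\psi)+CMm\,r^{-s}.$$
As in step 5 of that proof, we obtain (\ref{tail}), together with
$$\P(\mu)-\P(\mu*\psi)~\le~CM\,m_r\,r^{-s}.$$
Steps 2 and 3 in the proof of Theorem~\ref{t:upper} use only (\ref{tail}) and $D>1$. They give (\ref{len}) and (\ref{low}).

\medskip
{\bf 3.} For $1\le\rho\le R$, apply the last inequality with $r=\rho$ and $\psi=\zeta_\rho$. The lower bound on $k$ yields (\ref{ann}) with $a=1$. Step 2 in the proof of Theorem~\ref{t:lower} now gives the bound on $\int\mu(B(x,r))\,d\mu$.

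Finally, testing with a fixed measure of mass $m$ and finite cost gives $-c_2M\le\J(\mu)\le C(m,c_1)-c_2m$. Since $m$ is arbitrary, $M\to\infty$ as $c_2\to\infty$.
\endproof

\begin{remark} {\rm For the sunlight functional with a fixed $c$, the dimension is not determined by the present results. The inequality (\ref{gain}) cannot settle this by itself. For example, let $\mu$ be uniformly distributed on a flat $(d-1)$-dimensional disc. Mollification at scale $r$ changes each shadow only in the $r$-neighborhood of its boundary, so the gain is $O(r)$. This is smaller than the bound $O(r^{D-d+1})$ in (\ref{gain}). Such a disc is opaque when seen edgewise, and violates the assumption in Corollary~\ref{c:thin}(ii). Whether an optimal crown under diffuse light can contain such flat pieces remains open. For Riesz kernels, we have not determined the size of the optimal tree in the borderline cases $D=1$ and $D=d$.}
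\end{remark}

\end{document}
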